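# ON THE COST OF ALMOST MONOTONE STEPS IN THE SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex 1-Lipschitz function is minimized without constraints, to accuracy $\varepsilon$, from a point within distance 1 of a minimizer. Each step follows the supplied negative subgradient and may increase the function by at most $\eta$, where $0<\eta\le\varepsilon$ and $\varepsilon$ is below an absolute constant. Let $N$ be the number of steps needed under the best possible choice of step lengths, in the worst case over the function, the dimension and the supplied subgradients. We prove that, up to absolute constant factors,

$$\ln N\asymp\varepsilon^{-2}\ln\Bigl(1+\varepsilon^2\ln\frac1{\varepsilon\eta}\Bigr).$$

If $\varepsilon^2\ln(1/\eta)\to0$, then $N=(\varepsilon\eta)^{-1+o(1)}$, so no line search improves the exponent given by a constant step. For fixed $\varepsilon$ and $\eta\to0$, $N$ lies between two powers of $\ln(1/\eta)$ with exponents of order $\varepsilon^{-2}$. A single backtracking rule attains all the upper bounds.

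**Full Text**

UDC 519.853

Maergoiz [1] chose the parameter of a descent step by comparing values of the function: a trial step is divided by $p>1$ until the function decreases, and then once more. He proved convergence for smooth strongly convex functions. Without smoothness, line searches can stall at a nonoptimal point. Wolfe [2] showed this for the exact search, and Asl and Overton [3] for the Armijo–Wolfe search. The subgradient method [4] gives up descent and reaches accuracy $\varepsilon$ in $\varepsilon^{-2}$ steps, which is the optimal order in high dimension [5]. Descent can be recovered by changing the direction (see [2] and the discussion in [6]). One can instead keep the direction and permit a small increase of the function, as in the line search of Ferreira, Grapiglia, Santos and Souza [7].

This note determines how much the choice of the parameter alone can achieve when the permitted increase is $\eta\le\varepsilon$ per step. The classical arguments place the worst-case number of steps between a constant multiple of $\varepsilon^{-2}$ and $(\varepsilon\eta)^{-1}$, and we know of no sharper published bounds. We show that the second quantity is essentially correct until $\ln(1/\eta)$ reaches the order $\varepsilon^{-2}$. Beyond this threshold, backtracking with $p$ close to 1 does much better than a constant step. For all $\eta\le\varepsilon$ and small $\varepsilon$ it is optimal up to a constant factor in the exponent. The lower bounds use high dimension, but they hold even for steps chosen with complete knowledge of the function.

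Let $f$ be convex on the Euclidean space $E^n$, with

$$|f(X)-f(Y)|\le\|X-Y\|;\qquad f(X^*)=f^*=\min_X f(X);\qquad \|X^0-X^*\|\le1. \tag{1}$$

For a Lipschitz constant $G$ and an initial distance $R$, divide $\varepsilon$ and $\eta$ below by $GR$. A subgradient $g(X)\in\partial f(X)$ is supplied at each point. We consider the processes

$$X^{k+1}=X^k-\tau^kg^k;\qquad g^k=g(X^k);\qquad \tau^k\ge0;\qquad f(X^{k+1})\le f(X^k)+\eta. \tag{2}$$

The number of steps of a process is the first $k$ for which $f(X^k)-f^*\le\varepsilon$. Denote by $N(\varepsilon,\eta)$ the least $N$ such that, for every $n$, every problem (1) and every selection $g$, some process (2) takes at most $N$ steps. Throughout,

$$0<\eta\le\varepsilon\le\tfrac12;\qquad D=\log_2\frac1{\varepsilon\eta};\qquad S(h,d)=\sum_{i=0}^d\binom hi .$$

Both the upper and the lower bounds rest on the recursion

$$S(h,d)=S(h-1,d)+S(h-1,d-1);\qquad S(0,d)=S(h,0)=1, \tag{3}$$

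which is familiar from the Sauer–Shelah lemma [8].

The rule for the parameter is as follows:

$$\begin{cases}p=1+\varepsilon^2/8;\qquad t_j=\max(\eta,\ \varepsilon/p^j),\quad j=0,1,2,\dots;\\ \tau^k\text{ is the first }t_j\text{ with }f(X^k-t_jg^k)\le f(X^k)+\eta.\end{cases} \tag{4}$$

By (1), the trial $t=\eta$ always succeeds. By convexity, the successful $t\ge0$ form an interval containing 0. Hence bisection on $j$ finds $\tau^k$ with $O(\ln(D/\varepsilon))$ evaluations of $f$.

**Theorem 1.** *Under conditions (1), for any selection of subgradients, the process (2), (4) takes at most*

$$\min\Bigl\{\frac1{\varepsilon\eta},\ \frac3{\varepsilon^2}\,S(L,K)\Bigr\} \tag{5}$$

*steps, where $L=\lceil\log_2(\varepsilon/\eta)\rceil$ and $K=\lfloor24/\varepsilon^2\rfloor$.*

**Proof.** Suppose that $f(X^k)-f^*>\varepsilon$ for $0\le k<N$. Since $\eta\le\tau^k\le\varepsilon$ and $\|g^k\|\le1$,

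$$\|X^{k+1}-X^*\|^2\le\|X^k-X^*\|^2-2\varepsilon\tau^k+(\tau^k)^2\le\|X^k-X^*\|^2-\varepsilon\tau^k .$$

Therefore

$$\|X^k-X^*\|\le1\quad(k\le N);\qquad\sum_{k<N}\tau^k\le1/\varepsilon, \tag{6}$$

which gives the first bound in (5).

Divide the $N$ steps into consecutive stages, closing a stage as soon as the sum of its parameters exceeds $\varepsilon/2$. By (6), there are at most $2\varepsilon^{-2}+1\le3\varepsilon^{-2}$ stages. Fix a stage and omit its closing step, if it has one. Let the remaining steps have indices $u\le l<v$. It suffices to prove that $v-u\le S(L,K)-1$.

The parameters of these steps sum to at most $\varepsilon/2$. Hence

$$(g^l,X^u-X^*)\ge f(X^l)-f^*-\|X^l-X^u\|>\varepsilon/2 .$$

In view of (6), every convex combination $w$ of these subgradients satisfies

$$\|w\|\ge\varepsilon/2. \tag{7}$$

Moreover, $\tau^l<t_0$, so a trial $t$ with $\tau^l<t\le p\tau^l$ has failed. Thus $f(X^{l+1})\ge f(X^l-tg^l)-(t-\tau^l)>f(X^l)-(p-1)\tau^l$, that is,

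$$f(X^l)-f(X^{l+1})\le\varepsilon^2\tau^l/8. \tag{8}$$

For $u\le i<k\le v$ put

$$T_{ik}=\sum_{l=i}^{k-1}\tau^l;\qquad w_{ik}=\frac{X^i-X^k}{T_{ik}}=\frac1{T_{ik}}\sum_{l=i}^{k-1}\tau^lg^l .$$

If $i<j\le l<k$, then convexity and (8) give

$$(g^l,X^i-X^k)\le f(X^i)-f(X^l)+\|X^l-X^k\|\le\varepsilon^2T_{ik}/8+T_{jk}.$$

Averaging over $l$ with the weights $\tau^l/T_{jk}$, we obtain

$$(w_{jk},w_{ik})\le\varepsilon^2/8+T_{jk}/T_{ik}. \tag{9}$$

In a finite sequence of positive numbers, call $r$ nonempty segments a *chain of length $r$* if they have a common right end and the sum of each is at least twice that of the preceding one. Take a chain in $\tau^u,\dots,\tau^{v-1}$, and let $w_1,\dots,w_r$ be the corresponding vectors $w_{ik}$. By (7) and (9),

$$\frac{r^2\varepsilon^2}4\le\Bigl\|\sum_{s=1}^rw_s\Bigr\|^2\le r+\frac{r^2\varepsilon^2}8+2\sum_{s<s'}2^{s-s'}\le3r+\frac{r^2\varepsilon^2}8 .$$

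Thus no chain is longer than $K$.

We claim that a sequence with terms at least $\eta$, sum less than $2^h\eta$ and no chain longer than $d$ has at most $S(h,d)-1$ terms. If $h=0$ or $d=0$, the sequence is empty. Otherwise take its longest initial part with sum less than $2^{h-1}\eta$. By induction, this part has at most $S(h-1,d)-1$ terms, which suffices if it is the whole sequence.

If it is not, remove this part and the next term. The removed sum is at least $2^{h-1}\eta$, and the remaining sum is less than $2^{h-1}\eta$. Any chain in the remainder can therefore be lengthened by the segment starting at the beginning of the whole sequence. So the remainder has no chain longer than $d-1$, and has at most $S(h-1,d-1)-1$ terms. The claim follows from (3).

Applying the claim with $h=L$, $d=K$ completes the proof.

We turn to bounds valid for every choice of the parameters. As in [5], the supplied subgradient will open one new coordinate at each step. The function is arranged so that a long step becomes admissible only after many shorter ones, and steps of that length can be used only briefly.

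**Theorem 2.** *Let $H,d\ge1$ be integers, $0<\delta\le1/4$ and $\lambda=2/(1-2\delta)$. Suppose that*

$$20\varepsilon\sqrt{d+1}\le\delta;\qquad 2560\,\varepsilon\eta\,(d+1)^2H^2\lambda^H\le\delta^3. \tag{10}$$

*Then there are a problem (1) and a selection of subgradients for which every process (2) takes at least $S(H,d)$ steps.*

**Proof.** Define ordered rooted trees $\mathcal T(h,b)$ as follows. The tree $\mathcal T(0,b)$ is a single vertex. For $h\ge1$, the root has a first subtree $\mathcal T(h-1,b)$ and, if $b\ge1$, a second subtree $\mathcal T(h-1,b-1)$.

We use $\mathcal T(H,d)$. By (3) it has $S(H,d)$ leaves, and it has at most $2^{H-h}$ vertices of height $h$. Number its vertices $1,\dots,\nu$ in postorder: the first subtree, then the second, then the root. Thus $S(H,d)\le\nu<2^{H+1}$, and every subtree is an interval of integers ending at its root.

Let $h(J)$ be the height of the vertex $J$ and $C(J)$ the set of its children. Put

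$$A(J)=\{I<J:\ \text{the parent of }I\text{ is at least }J\}.$$

Each vertex preceding $J$ has exactly one ancestor in $A(J)$, possibly itself. So the subtrees rooted in $A(J)$ partition $\{1,\dots,J-1\}$. Furthermore,

$$\begin{gathered}A(J+1)=(A(J)\setminus C(J))\cup\{J\}\quad(J<\nu);\\ |A(J)|\le d+1;\qquad h(J)\le h(I)+1\quad\text{for }I\in A(J).\end{gathered} \tag{11}$$

The first relation follows from the definition. The second follows by induction on the height: passing into a second subtree adds one element to $A(J)$ and lowers $b$ by one, while the root of $\mathcal T(h,b)$ has at most $b+1$ children. The third holds because $J$ lies in the subtree of the parent of $I$.

Set

$$a=5\varepsilon;\qquad q=\frac{\delta}{4(d+1)};\qquad\sigma=\frac{4\eta}{q\delta};\qquad s_J=\sigma\lambda^{h(J)}. \tag{12}$$

Then $2<\lambda\le4$ and $q\le1/32$. The first condition in (10) gives

$$a^2+(d+1)q^2\le\delta q/2. \tag{13}$$

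The variables are $X=(z,y_1,\dots,y_\nu)$, where $z$ is a number and $y_J=(y_{J1},\dots,y_{J\nu})\in E^\nu$. Let $Y_J$ be the vector made up of all $y_I$ with $I$ in the subtree of $J$. Let $\psi(u)=u^2/2$ for $0\le u\le1$ and $\psi(u)=u-1/2$ for $u\ge1$. Define

$$W_J(X)=qs_J\,\psi\bigl(\|Y_J\|/s_J\bigr);\qquad\Phi_J=\sum_{I\in A(J)}W_I;$$

$$F(X)=-az+\max_J\Phi_J(X)-\min_{I,l}y_{Il};\qquad f=\tfrac12\max(F,-a). \tag{14}$$

Each $W_J$ is convex, differentiable and $q$-Lipschitz. Hence $F$ is convex, with Lipschitz constant at most $a+q\sqrt{d+1}+1\le2$. Write $e_z$ and $e_{Jl}$ for the coordinate vectors. Since $F(e_z)=-a$, conditions (1) hold with $X^0=0$, $X^*=e_z$ and $f^*=-a/2$.

Let $J(X)$ be the smallest index maximizing $\Phi_J(X)$. Suppose that $F(X)>-a$, that all $y_{Il}\ge0$, and that $y_J$ has a zero coordinate for $J=J(X)$. Let $l$ be the first such coordinate, and put

$$g(X)=\tfrac12\bigl(-ae_z+\nabla\Phi_J(X)-e_{Jl}\bigr). \tag{15}$$

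This is a subgradient of $f$. At all other points choose any subgradient.

Consider an arbitrary process (2). We may discard steps of length zero. Write $\theta^k=\tau^k/2$, and for $I<\nu$ put

$$\Delta_I=\Phi_{I+1}-\Phi_I=W_I-\sum_{I'\in C(I)}W_{I'} .$$

We prove by induction on $k\le\nu-1$ that the following statements hold at $X^k$, with $J=J(X^k)$:

$$\begin{gathered}J\le k+1;\qquad y_I\ge0\ \text{ and }\ \|Y_I\|\le s_I\ \text{ for all }I;\\ y_I=0\ \text{ for }I>J;\qquad\Delta_I>0\ \text{ for }I<J;\end{gathered} \tag{16}$$

$$F(X^k)\ge-a/2. \tag{17}$$

We shall also see that each step either preserves $J$ or increases it by one. At $X^0=0$ we have $J=1$, and (16), (17) hold.

Assume the statements up to an index $k\le\nu-2$. Write $X=X^k$, $X'=X^{k+1}$ and $\theta=\theta^k$. Then $J<\nu$. Each earlier step has made only one new coordinate $y_{Il}$ nonzero, so $y_J$ has a zero coordinate and (15) applies.

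We first bound $\theta$. The last term of $F$ is zero at $X$. It is nonnegative at $X'$, because $y'_\nu=0$. Since $z'=z+a\theta$, condition (2) gives

$$\Phi_{J+1}(X')\le\Phi_J(X)+a^2\theta+2\eta .$$

For $I\in A(J)$ the block $Y_I$ moves by at most $q\theta$, so $W_I(X')\ge W_I(X)-q^2\theta$. From (11) and (13),

$$W_J(X')\le\sum_{I\in C(J)}W_I(X)+\delta q\theta/2+2\eta. \tag{18}$$

Put $u=\|Y'_J\|/s_J$. The new coordinate of $y_J$ equals $\theta$, so $\theta\le us_J$. By (16), the sum in (18) is at most $qs_J/\lambda=qs_J(1-2\delta)/2$. Also $2\eta=\delta q\sigma/2\le\delta qs_J/2$. Thus

$$\psi(u)\le(1-\delta)/2+\delta u/2,$$

which is false for $u>1$. Consequently,

$$\theta\le\|Y'_J\|\le s_J. \tag{19}$$

For $I\in A(J)$, formulas (15) and (16) give

$$Y'_I=(1-q\theta/s_I)\,Y_I. \tag{20}$$

By (11) and (19), $q\theta/s_I\le q\lambda<1$. Thus every block $Y_I$ with $I<J$ is multiplied by a number in $(0,1)$. This preserves its nonnegativity and the bound on its norm. Under these norm bounds $\Delta_I$ is a quadratic form in $Y_I$, so $\Delta_I(X')>0$ for $I<J$.

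For $I>J$ we have $y'_I=0$, and hence $\|Y'_I\|^2=\sum_{I'\in C(I)}\|Y'_{I'}\|^2$. Induction on $I$ gives $\|Y'_I\|^2\le2s_I^2/\lambda^2\le s_I^2$. It follows that

$$W_I(X')=\lambda^{-1}\sum_{I'\in C(I)}W_{I'}(X'),$$

so $\Delta_I(X')\le0$ for $J<I<\nu$. Therefore $J(X')=J+1$ if $\Delta_J(X')>0$, and $J(X')=J$ otherwise. This proves (16) at $X'$.

To obtain (17), we bound the sum of the parameters used so far at any one vertex $I$. If $I$ is a leaf, a single step makes $\Delta_I$ positive, and the sum is at most $s_I$.

Otherwise, let $m$ be the number of steps made at $I$ after which the index was still $I$. Let $T$ be the sum of their parameters $\theta$, and suppose $m\ge1$. Just after these steps, their parameters are the nonzero coordinates of $y_I$, and $\Delta_I\le0$. Applying (20) to the children of $I$, we obtain

$$\frac{T^2}m\le\|y_I\|^2\le(\lambda-1)\sum_{I'\in C(I)}\|Y_{I'}\|^2\le\frac{2(\lambda-1)}{\lambda^2}s_I^2e^{-2qT/s_I}\le s_I^2e^{-2qT/s_I}.$$

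For $\xi=qT/s_I$ this gives $e^\xi-1\le\xi e^\xi\le q\sqrt\nu$. Since $\nu<2^{H+1}$ and $q\le1/32$, we get $\xi\le H$. At most one further step is made at $I$, and (19) bounds it. So the whole sum at $I$ is at most $(H/q+1)s_I\le2Hs_I/q$.

Summing over the vertices and using (10), we find

$$\sum_{i\le k}\theta^i\le\frac{2H\sigma}q\sum_{h=0}^H2^{H-h}\lambda^h\le\frac{4H^2\sigma\lambda^H}q=\frac{256\,\eta\,(d+1)^2H^2\lambda^H}{\delta^3}\le\frac1{2a}.$$

Hence $F(X')\ge-az'=-a^2\sum_{i\le k}\theta^i\ge-a/2$, and the induction is complete.

By (17), $f(X^k)-f^*\ge a/4>\varepsilon$ for all $k\le\nu-1$. Since $\nu\ge S(H,d)$, the theorem is proved.

Comparing the two theorems gives the main result.

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $0<\eta\le\varepsilon\le\varepsilon_0$.*

*(a) For all such $\varepsilon$ and $\eta$,*

$$(1+\varepsilon^2D)^{c/\varepsilon^2}\le N(\varepsilon,\eta)\le(1+\varepsilon^2D)^{C/\varepsilon^2}. \tag{21}$$

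*(b) If $D\le\varepsilon^{-2/3}/24$, then*

$$\frac{2^{-22}}{D^7}\cdot\frac1{\varepsilon\eta}\le N(\varepsilon,\eta)\le\frac1{\varepsilon\eta}.$$

*(c) As $\varepsilon^2D\to0$, $N(\varepsilon,\eta)=(\varepsilon\eta)^{-1+o(1)}$. As $\varepsilon^2D\to\infty$, $N(\varepsilon,\eta)=(\varepsilon\eta)^{-o(1)}$.*

*Rule (4) attains all the upper bounds.*

**Proof.** For integers $h\ge0$ and $b\ge1$,

$$(1+h/b)^{b/2}\le S(h,b)\le(1+h/b)^{2b}. \tag{22}$$

For $h\le b$, this follows from $S(h,b)=2^h$ and $2^x\le1+x\le e^x$ on $[0,1]$. For $h>b$, it follows from the standard estimates $\max\{2^b,(h/b)^b\}\le S(h,b)\le(eh/b)^b$.

The function $b\ln(1+h/b)$ is nondecreasing in both variables and homogeneous of degree one. Changing $h$ and $b$ by bounded factors therefore changes it by a bounded factor. Note also that $D\ge2\log_2(1/\varepsilon)$, so $D$ is large when $\varepsilon_0$ is small.

(a) The upper bound follows from (5), (22) and $L\le D$. The factor $3\varepsilon^{-2}$ is absorbed, because its logarithm is $O(\min(D,\varepsilon^{-2}))$, which is $O(\varepsilon^{-2}\ln(1+\varepsilon^2D))$.

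For the lower bound take

$$\delta=\tfrac14;\qquad K_0=\lfloor\varepsilon^{-2}/12800\rfloor;\qquad H=\lfloor D/3\rfloor;\qquad d=\min(H,K_0).$$

For small $\varepsilon_0$ we have $H,K_0\ge1$. The first condition in (10) holds because $d+1\le2K_0$. The second follows from $2^{20}H^44^H\le2^D$, which holds for large $D$. Thus $N(\varepsilon,\eta)\ge S(H,d)=S(H,K_0)$, and (22) applies.

(b) The upper bound is contained in (5). Put $H=\lfloor D-21-7\log_2D\rfloor$. If $H<1$, the asserted lower bound is less than 1 and is trivial. Otherwise take $d=H$ and $\delta=1/(4H)$. Bernoulli's inequality gives $\lambda^H\le2^{H+1}$. Conditions (10) now follow from

$$80\sqrt2\,\varepsilon D^{3/2}\le1;\qquad2^{21}H^72^H\le2^D .$$

The first of these holds by hypothesis, and the second by the choice of $H$. Hence $N(\varepsilon,\eta)\ge2^H\ge2^{D-22}D^{-7}$.

(c) The second assertion follows from (21). For the first, fix $\delta\in(0,1/4]$ and take

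$$d=H=\bigl\lfloor\log_\lambda\bigl(\delta^32^D/(10240D^4)\bigr)\bigr\rfloor .$$

If $\varepsilon^2D\to0$, then $\varepsilon\to0$ and $D\to\infty$. Eventually $1\le H\le D$ and both conditions (10) hold. Hence

$$\log_2N(\varepsilon,\eta)\ge H=D/\log_2\lambda-o(D).$$

Letting $\delta\to0$ and using $N(\varepsilon,\eta)\le2^D$ completes the proof.

Theorem 2 uses a particular subgradient at points where $f$ is not differentiable. The lower bound in (21) does not depend on this device.

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $0<\eta\le\varepsilon\le\varepsilon_0$ there are a convex piecewise linear function $f$ and a nonempty open set $U$ of initial points satisfying (1) such that:*

*(a) every process (2) which starts in $U$, and at whose iterates $f$ is differentiable, takes at least $(1+\varepsilon^2D)^{c/\varepsilon^2}$ steps;*

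*(b) if the parameters are taken from a prescribed countable set, as in [1] or in (4), then for almost every $X^0\in U$ the function $f$ is differentiable at all iterates.*

**Proof.** Take $\delta=1/4$, $H=\lfloor D/4\rfloor$ and $d=\min(H,K_0)$, with $K_0$ as above. Keep the tree, the variables and the quantities (12). Then $\lambda=4$, $2\eta=q\sigma/8$, and (13) holds. Put $\zeta=\eta/8$ and

$$\varphi_J=-\min_ly_{Jl}-J\zeta+q\sum_{I\in A(J)}\Bigl(\max_ly_{Il}-\frac{s_I}4\Bigr)_+;$$

$$F=-az+\max_J\varphi_J;\qquad f=\tfrac12\max(F,-a).$$

As before, $f$ is convex and 1-Lipschitz. Let $U$ consist of the points with all coordinates in $(0,\zeta/2)$. For $X^0\in U$ we have $F(X^0+e_z)\le-a$, so (1) holds.

At a point of differentiability with $F>-a$, the gradient is that of an active affine piece of some $\varphi_J$. We say that the step is made at $J$. With $\theta=\tau/2$, it raises $z$ by $a\theta$ and one coordinate of $y_J$ by $\theta$. For each $I\in A(J)$ it lowers by $q\theta$ at most one coordinate of $y_I$, whose value was at least $s_I/4$.

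We show by induction that $0\le y_{Il}\le s_I$ and $F\ge-a/2-2\zeta$ throughout the first $\nu-1$ steps. These inequalities hold on $U$.

During these steps each $y_I$ has a coordinate which has never been raised, so $\min_ly_{Il}\le\zeta/2$. If no step has yet been made at $I$, then (11) gives $\varphi_{I+1}-\varphi_I\le\zeta/2-\zeta<0$. So a step at $I+1$ must be preceded by a step at $I$. In particular, the current step is made at some $J<\nu$.

Let $u\ge\theta$ be the new value of the raised coordinate. Condition (2) gives $\varphi_{J+1}(X')\le\varphi_J(X)+a^2\theta+2\eta$. The children of $J$ contribute at most $3qs_J/8$ to $\varphi_J(X)$. Each other term of the sum decreases by at most $q^2\theta$. Using (11) and (13), we obtain

$$q\Bigl(u-\frac{s_J}4\Bigr)\le\frac{3qs_J}8+\frac{qu}8+2\eta+\frac{3\zeta}2\le\frac{5qs_J}8+\frac{qu}8 .$$

Hence $\theta\le u\le s_J$. A lowered coordinate of $y_I$ remains at least $s_I/4-4qs_I>0$. Further,

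$$a\sum_i\theta^i\le a\,2^{H+1}\sigma4^H=2560\,(d+1)\,8^H2^{-D}\le\tfrac12$$

for large $D$. Therefore $F(X')\ge-az'+\varphi_1(X')\ge-a/2-2\zeta$, which completes the induction.

Thus $f(X^k)-f^*\ge a/4-\zeta>\varepsilon$ for $k\le\nu-1$. Since $\nu\ge S(H,K_0)$, assertion (a) follows from (22).

For (b), note that $f$ has finitely many gradients and is differentiable outside a finite union of hyperplanes. If all preceding iterates are points of differentiability, then $X^k-X^0$ belongs to a countable set independent of $X^0$. The exceptional initial points therefore lie in a countable union of hyperplanes. This proves the theorem.

Two consequences of (21) may be noted. For fixed $\varepsilon$, the sum of all increases of $f$ under rule (4), up to the moment when accuracy $\varepsilon$ is reached, tends to zero with $\eta$, uniformly over the problems (1). On the other hand, taking $D=\varepsilon^{-2}$ shows that no choice of the parameter in (2) has a dimension-free bound polynomial in $1/\varepsilon$ and $\ln(1/\eta)$. The best constants in the exponents of (21) are not determined here.

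## CITED LITERATURE

1. M. D. Maergoiz, *On the choice of a parameter in a minimization problem*, DAN (1969).

2. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Study, **3**, 145 (1975).

3. A. Asl, M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, arXiv:1711.08517.

4. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer (1985).

5. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

6. H. Li, Y. Cui, *Subgradient regularization: a descent-oriented subgradient method for nonsmooth optimization*, arXiv:2505.07143.

7. O. P. Ferreira, G. N. Grapiglia, E. M. Santos, J. C. O. Souza, *A subgradient method with non-monotone line search*, Comput. Optim. Appl., **84**, 397 (2023).

8. N. Sauer, *On the density of families of sets*, J. Combin. Theory A, **13**, 145 (1972).
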